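# Understanding the Price of Upward Bias in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled anomalies raise a detector's recall on the classes they come from (upward bias) and can lower it on unseen classes (downward bias). We ask how much upward bias is possible, at a given false positive rate, if no unseen class may lose more than $\delta$ recall. For Gaussian scores we solve this problem exactly. Although every possible unseen class imposes a constraint, the optimal detector is the likelihood ratio detector for the labeled anomalies together with *one* synthetic class. Its upward bias is of order $\sqrt\delta$, with a constant that we compute, while monotone score fusion and unions of alarms give at most $\delta^{1-o(1)}$. The same solution gives the limiting minimax value for learning from a few labeled anomalies against a high-dimensional hypersphere baseline. For that baseline, the constant in the square-root law drops each time $\delta$ passes a power of $1/d$, and in fixed dimension $d$ the law is linear.

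## 1 Introduction

Anomaly detectors are usually trained on normal data alone. A hypersphere model, for example, flags instances whose features lie far from a center [Ruff et al., 2018]. When some labeled anomalies are available, using them in training can raise recall considerably [Ruff et al., 2020].

Ye et al. [2021] showed that this improvement is uneven. They defined the *relative scoring bias* of a detector as its change in recall over a baseline at a fixed false positive rate (FPR). In their experiments the bias was upward on classes resembling the labeled ones and often sharply downward on others. They proposed, as future work, to exploit the first effect while avoiding the second, possibly by synthesizing anomalies.

In this paper, we study a question behind that proposal: *how much downward bias does a given upward bias force on every detector?* We take the normal features to be Gaussian, and allow an unseen anomaly to be a normal instance plus any independent perturbation. Our main contributions are as follows:

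- We find the optimal detector for every tolerance $\delta$ on the downward bias. One synthetic class suffices, however many labeled classes and features there are (Theorem 2).
- We prove a square-root law with its exact constant (Theorem 3), and show that two standard ways of combining detectors miss it (Proposition 4).
- For the hypersphere baseline, we determine the limiting minimax value of $m$ labeled anomalies (Theorem 5) and the effect of the dimension (Theorems 6 and 7).

| Baseline | Detectors or regime | Largest upward bias as $\delta\to0$ |
|---|---|---|
| Gaussian score | all detectors | $\sim\sqrt{2V\delta/\kappa}$ |
| Gaussian score | monotone fusion, unions | at most $\delta^{1-o(1)}$ |
| Hypersphere | $d^{-k}\ll\delta\ll d^{-(k-1)}$ | $\sim\varphi(z)\sqrt{2V_k\delta/\kappa}$ |
| Hypersphere | fixed $d$ | $\Theta(\delta)$ |

*Table 1: Summary of the rates. The constants are defined in Sections 3–5.*

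## 2 Related Work

**Bias in anomaly detection.** Ye et al. [2021] bound the sample size needed to estimate the bias of a given detector. Ding et al. [2022] and Lau et al. [2025] add artificial anomalies to help with unseen classes. The latter prove convergence rates for the resulting classifiers and observe a trade-off between known and unknown anomalies empirically. Kalan and Kpotufe [2024] give minimax rates for transfer to one target class. These works do not optimize recall under a guarantee for all unseen classes.

**Testing with side information.** The hypersphere detector is the chi-square test. Its admissibility [Birnbaum, 1955; Stein, 1956] means that no gain is possible at $\delta=0$. Power enhancement [Fan et al., 2015; Kock and Preinerstorfer, 2019] gives asymptotically free gains, but only at alternatives that are not contiguous to the null. Wasserman and Roeder [2006] show that weighted p-values are robust to misspecified weights.

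Two recent papers are closest to ours. Kania et al. [2026] find separation rates, up to constants, for Gaussian testing with predicted means. Their simulations show a loss of power against the chi-square test when the prediction is poor. Benomar et al. [2026] prove a linear trade-off between consistency and robustness for an asymmetric test in one dimension. We determine the smallest possible loss over all tests, and find that in high dimension it is quadratic in the gain.

**Least favorable distributions.** Optimizing at a prior guess under a worst-case constraint is the restricted Bayes principle of Hodges and Lehmann [1952]. Constrained tests are described by least favorable distributions, which often must be approximated numerically [Elliott et al., 2015]. For separated convex hypotheses they reduce to single points [Goldenshluger et al., 2015]. Our constraints range over the whole space, and we obtain a single point from the inequality of Ehrhard [1983]. Our converses also use the familiar devices of rotation-invariant priors [Ingster and Suslina, 2003] and moment matching [Lepski et al., 1999].

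## 3 Problem Formulation

Fix a target FPR $1-q$ with $q\in[1/2,1)$. Let $\Phi$ and $\varphi$ be the standard normal CDF and density, and put $z=\Phi^{-1}(q)$.

### 3.1 A Gaussian Anomaly Detection Framework

Let $P_\theta=\mathcal N(\theta,I)$. Normal data follow $P_0$, and an anomaly class is any mixture of the $P_\theta$. The labeled anomalies follow $\int P_\mu\,d\pi(\mu)$ for a compactly supported probability measure $\pi$. A *detector* $D$ maps an instance to its probability of being flagged. We consider two baselines $D_0$, each with FPR $1-q$.

**Score model.** An instance $x=(w,y)\in\mathbb R\times\mathbb R^{n-1}$ consists of the baseline score $w$ and further whitened scores or features $y$. The baseline is $D_0=\mathbf 1\{w>z\}$. This is a multivariate, equal-covariance form of the Gaussian score model of Ye et al. We write $\theta=(\theta_1,\theta_\perp)$ and assume that $\pi$ is not concentrated on $\{\mu_\perp=0\}$.

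**Hypersphere model.** Here $x\in\mathbb R^d$ and $D_0=\mathbf 1\{|x|>R\}$, where $R^2$ is the $q$-quantile of $\chi^2_d$.

### 3.2 Safe Detectors

The relative scoring bias of $D$ on class $\theta$ is $\xi_D(\theta)=\mathbb E_\theta[D-D_0]$. We call $D$ *$\delta$-safe* if
$$\xi_D(0)\le0\qquad\text{and}\qquad \xi_D(\theta)\ge-\delta\quad\text{for all }\theta .$$
The first condition is the FPR constraint. The second extends to all mixtures by averaging.

Let $L_\theta(x)=e^{\theta\cdot x-|\theta|^2/2}$. For a finite measure $\nu$, write $L_\nu=\int L_\theta\,d\nu$ and $\xi_D(\nu)=\int\xi_D\,d\nu$, and let $\|\nu\|$ be its mass. We study the largest safe upward bias,
$$U(\delta)=\sup\{\xi_D(\pi): D\text{ is }\delta\text{-safe}\}.\tag{3.1}$$
Directly from the definition, every $\delta$-safe $D$ satisfies
$$\xi_D(\pi)\le\delta\|\nu\|+\mathbb E_0\big[(D-D_0)(L_\pi+L_\nu-t)\big]\qquad\text{for all }\nu\ge0,\ t\ge0.\tag{3.2}$$

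## 4 Exact Analysis for Gaussian Scores

In this section, we solve (3.1) in the score model and then examine a single labeled class.

### 4.1 Optimality Guarantee

**The harmed classes.** The likelihood ratio detector for any mixture of the $P_\theta$ accepts a convex set. This restricts where its bias can be downward.

**Proposition 1.** *Let $D$ flag the complement of a closed convex set $K$ with $0<P_0(K)<1$, and let $\delta\in(0,1)$. Then $\{\theta:\xi_D(\theta)\le-\delta\}$ is convex. If $\xi_D(\theta^*)=-\delta$ and $\nabla\xi_D(\theta^*)=0$, then $\xi_D\ge-\delta$ everywhere, and the baseline recall on $\theta^*$ is at least $(1+\delta)/2$.*

**Arbitrary tolerance.** The infinitely many constraints in (3.1) therefore reduce to one.

**Theorem 2.** *For every $\delta\in(0,1)$, problem (3.1) has an almost everywhere unique solution. It has FPR $1-q$ and the form*
$$D^*=\mathbf 1\{L_\pi+\alpha L_{\theta^*}>t\},\qquad \alpha\ge0,\ t>0,\ \theta^*\in\mathbb R^n.\tag{4.1}$$
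*Either $\alpha=0$, so that the plain likelihood ratio detector is already $\delta$-safe, or the $n+2$ parameters solve the $n+2$ equations*
$$\xi_{D^*}(0)=0,\qquad \xi_{D^*}(\theta^*)=-\delta,\qquad \nabla\xi_{D^*}(\theta^*)=0.\tag{4.2}$$
*Conversely, every solution of (4.2) with $\alpha>0$ is $\delta$-safe and optimal.*

Both proofs are in Appendix A. The detector $D^*$ is the ideal classifier of normal data against the labeled anomalies plus one synthetic class $P_{\theta^*}$ of weight $\alpha$. By Proposition 1, the baseline already detects that class more than half of the time.

**Small tolerance.** Define
$$\kappa=\max_{\lambda}\lambda\varphi(z-\lambda),\qquad 
V=\iint\varphi(z-\mu_1)\varphi(z-\mu_1')\big(e^{\mu_\perp\cdot\mu'_\perp}-1-\mu_\perp\cdot\mu'_\perp\big)\,d\pi(\mu)\,d\pi(\mu').$$
The maximum is attained at $\lambda_0=(z+\sqrt{z^2+4})/2$. At FPR $0.05$, $\kappa\approx0.755$.

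**Theorem 3.** *We have $V>0$, and $U(\delta)=(1+o(1))\sqrt{2V\delta/\kappa}$ as $\delta\to0$.*

The proof is in Appendix B. Equivalently, a small upward bias $u$ forces a downward bias of $(1+o(1))\kappa u^2/(2V)$ on some class, and no more is necessary.

### 4.2 Case Study

Let $n=2$, with one labeled class $\mu=(a,r)$, where $a\ge0$ and $r>0$. Thus $a$ is the part of the anomaly that the baseline sees, and $r$ is the part it misses. Write $U_{a,r}$ for (3.1).

**Location of the synthetic class.** The plain supervised detector thresholds $aw+ry$. Its bias tends to $-1$ along $\theta=(s,-s^2)$ as $s\to\infty$, so $\alpha>0$ for every $\delta$. Write $\theta^*=(\lambda^*,-b^*)$. Then
$$\lambda^*>z\ge0\qquad\text{and}\qquad b^*>0.\tag{4.3}$$
The first inequality follows from Proposition 1. If the second failed, $D^*$ would increase to $1$ in $y$. This would give $\partial_2\xi_{D^*}(\theta^*)=\mathrm{Cov}_{\theta^*}(D^*,Y)>0$, contrary to (4.2). So along the new feature, the synthetic class lies *opposite* the labeled one.

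**Similarity to normal data.** Theorem 3 reads
$$U_{a,r}(\delta)\sim\varphi(z-a)\sqrt{2(e^{r^2}-1-r^2)\,\delta/\kappa}.$$
For fixed $a$, the coefficient of $u^2$ in the price has order $r^{-4}$ for small $r$ and $e^{-r^2}$ for large $r$. This agrees in direction with the finding of Ye et al. that labeled anomalies close to the normal data do the most harm.

**Standard combinations.** Averaging the two scores, taking their maximum, or combining their p-values by Fisher's rule gives a detector that is nondecreasing in $y$. Another common rule raises an alarm when either the baseline or a separate test on $y$ does. Neither kind attains the square-root law.

**Proposition 4.** *Let $D$ be $\delta$-safe. Suppose that $D$ is nondecreasing in $y$, or that $D=\mathbf 1\{w>\tau\text{ or }y\in\mathcal Y\}$ for some $\tau$ and some measurable set $\mathcal Y$. Then, for small $\delta$,*
$$\xi_D(\mu)\le C_q\,\delta\,e^{|\mu|\sqrt{2\log(1/\delta)}}.$$

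The proof is in Appendix C.

## 5 Impact of Labels and Dimension on Hypersphere Detectors

We now turn to the hypersphere model, with one labeled class $P_\mu$. Labels are essential here. Under the FPR constraint, the bias has nonpositive mean on every sphere about the origin (Appendix F), so no gain can be guaranteed without information on the direction of $\mu$. We consider three scenarios.

**Scenario 1: Few labeled anomalies.** A learner knows $\rho=|\mu|$ and sees $m$ independent samples from $P_\mu$. It must output a $\delta$-safe detector for every training set, so its guarantee survives corrupted labels. Let $\mathcal U_{d,m,\rho}(\delta)$ be the supremum, over such learners, of $\inf_{|\mu|=\rho}\mathbb E\,\xi_D(\mu)$.

> **Algorithm 1: Learning a safe detector**
>
> **Data:** labeled anomalies with sample mean $\bar X$, and parameters $a,r,\delta$.
>
> 1. Set $v=\bar X/|\bar X|$.
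> 2. Solve (4.2) for the class $(a,r)$ to obtain $D^*$.
> 3. Put $\hat D(x)=D^*(w,y)$, where $y=v\cdot x$, $w=\Phi^{-1}(F_{d-1}(|x|^2-y^2))$, and $F_{d-1}$ is the $\chi^2_{d-1}$ CDF.
> 4. Output $s\hat D+(1-s)D_0$, with the largest $s\in[0,1]$ for which this is $\delta$-safe.

**Theorem 5.** *Fix $\delta\in(0,1)$. Let $d\to\infty$, with $m$ and $\rho$ depending on $d$ so that*
$$\frac{\rho^2}{\sqrt{2d}}\to a\in[0,\infty),\qquad \frac{m\rho^4}{d+m\rho^2}\to r^2\in(0,\infty).$$
*Then $\mathcal U_{d,m,\rho}(\delta)\to U_{a,r}(\delta)$, and Algorithm 1 attains this limit.*

The proof is in Appendix D. For fixed $m$ we have $r^2=2ma^2$. For example, at FPR $0.05$ and $a=1$ the baseline recall tends to about $0.26$. With a single labeled anomaly, the limiting upward bias is asymptotic to about $1.10\sqrt\delta$ as $\delta\to0$.

**Scenario 2: Tolerance shrinking with the dimension.** Let $\mu$ be known, with fixed length $r>0$, and write $U_d$ for (3.1). The square-root law persists at polynomially small tolerances, but its constant falls in steps.

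**Theorem 6.** *Fix an integer $k\ge1$. If $d\to\infty$, $d^k\delta\to\infty$ and $d^{k-1}\delta\to0$, then*
$$U_d(\delta)=(1+o(1))\,\varphi(z)\sqrt{2V_k\delta/\kappa},\qquad V_k=\sum_{j\ge2k}\frac{r^{2j}}{j!}.$$

The proof is in Appendix E. For $k=1$ this is the constant of $U_{0,r}$. Each further factor $1/d$ in the tolerance makes two more Hermite components of the likelihood ratio unusable.

**Scenario 3: Fixed dimension.** Since $V_k\to0$, one expects the square-root law to fail when $d$ is fixed. Appendix F confirms this.

**Theorem 7.** *For fixed $d$, $q$ and $r>0$, there are $c,C>0$ with $c\delta\le U_d(\delta)\le C\delta$ for all $\delta\in(0,1)$.*

**Summary.** Against a hypersphere baseline, a small upward bias $u$ costs order $u$ in fixed dimension. In the high-dimensional scenarios above it costs order $u^2$.

## 6 Conclusions and Future Work

We determined the optimal trade-off between upward and downward scoring bias for Gaussian scores, and its asymptotic form for hypersphere detectors. For Gaussian scores, one synthetic class protects all unseen classes optimally.

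Our results assume a fixed representation, a known Gaussian normal distribution, and additive anomalies. They do not cover representations that change during training, and we report no experiments. Natural next steps are to treat non-Gaussian features and to describe the transitions at $\delta\asymp d^{-k}$.

## References

- Z. Benomar, A. Al Marjani, P. Missault, S. Mansour. Augmented hypothesis testing with persona-based LLM simulations. arXiv:2609.24629, 2026.
- A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.*, 1955.
- C. Ding, G. Pang, C. Shen. Catching both gray and black swans: Open-set supervised anomaly detection. *CVPR*, 2022.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- G. Elliott, U. Müller, M. Watson. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica*, 2015.
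- J. Fan, Y. Liao, J. Yao. Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 2015.
- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 2015.
- J. Hodges, E. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 1952.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- M. Kalan, S. Kpotufe. Tight rates in supervised outlier transfer learning. *ICLR*, 2024.
- L. Kania, A. Chakraborty, E. Kennedy, L. Wasserman, S. Balakrishnan. Optimal inference with black-box predictions. arXiv:2608.10155, 2026.
- A. Kock, D. Preinerstorfer. Power in high-dimensional testing problems. *Econometrica*, 2019.
- M. Lau, T.-Y. Zhou, X. Yuan, J. Chen, W. Lee, X. Huo. Bridging unsupervised and semi-supervised anomaly detection. arXiv:2506.13955, 2025.
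- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.
- L. Ruff et al. Deep one-class classification. *ICML*, 2018.
- L. Ruff et al. Deep semi-supervised anomaly detection. *ICLR*, 2020.
- C. Stein. The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.*, 1956.
- L. Wasserman, K. Roeder. Weighted hypothesis testing. Technical report, Carnegie Mellon University, 2006.
- Z. Ye, Y. Chen, H. Zheng. Understanding the effect of bias in deep anomaly detection. *IJCAI*, 2021. arXiv:2105.07346.

## A Proofs of Proposition 1 and Theorem 2

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

**Proof of Proposition 1.** Ehrhard's inequality states that, for convex sets $K_0,K_1$ and $s\in[0,1]$,
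$$\Phi^{-1}\big(P_0((1-s)K_0+sK_1)\big)\ge(1-s)\Phi^{-1}(P_0(K_0))+s\,\Phi^{-1}(P_0(K_1)).$$
Applied to translates of $K$, it shows that the smooth function $\psi(\theta)=\Phi^{-1}(P_\theta(K))$ is concave. Also $\xi_D(\theta)=\Phi(z-\theta_1)-\Phi(\psi(\theta))$.

Put $G(x)=\Phi^{-1}(\Phi(x)+\delta)$ when $\Phi(x)<1-\delta$, and $G(x)=\infty$ otherwise. Where $G$ is finite,
$$G'=\frac{\varphi(x)}{\varphi(G)},\qquad G''=G'\varphi(x)\Big(\frac{G}{\varphi(G)}-\frac{x}{\varphi(x)}\Big)>0,$$
because $G>x$ and $x/\varphi(x)$ is increasing. Hence
$$\Gamma(\theta)=G(z-\theta_1)-\psi(\theta)$$
is convex. It has the same sign as $\xi_D+\delta$, which proves the first claim.

At $\theta^*$ we have $\Gamma=0$ and $0=\nabla\xi_D=\varphi(\psi)\nabla\Gamma$. So $\Gamma\ge0$ everywhere.

Finally, $\psi$ is 1-Lipschitz by the Neyman–Pearson lemma. Thus $G'(x)\le1$ at $x=z-\theta_1^*$, that is, $|G(x)|\le|x|$. Since $G(x)>x$, this forces $G(x)\le-x$, which rearranges to $\Phi(-x)\ge(1+\delta)/2$. ∎

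**Proof of Theorem 2.** For compactly supported $\nu\ge0$, the function $L_\pi+L_\nu$ is convex, analytic and nonconstant. Its sublevel sets are therefore convex and its level sets are null.

*Step 1: sufficiency.* Suppose that $D^*$ has the form (4.1), is $\delta$-safe, and satisfies $\xi_{D^*}(0)=0$ and $\alpha(\xi_{D^*}(\theta^*)+\delta)=0$. Let $\nu$ be the mass $\alpha$ at $\theta^*$. Then $D^*$ gives equality in (3.2) and uniquely maximizes its right side, so $D^*$ is the unique optimum. By Proposition 1, this applies to every solution of (4.2) with $\alpha>0$.

*Step 2: a restricted problem.* Impose $\xi_D(\theta)\ge-\delta$ only on the ball $\Theta_N=\{|\theta|\le N\}$. An optimum $D_N$ exists by weak-* compactness.

We use the following multiplier theorem [Luenberger, 1969, §8.3]. Suppose a convex program has finite value, and some point satisfies its constraints with slack in the interior of the positive cone of a normed space. Then there is a nonnegative multiplier for which every optimum optimizes the Lagrangian and satisfies complementary slackness.

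Here the space is $\mathbb R\times C(\Theta_N)$, and $(1-\delta/2)D_0$ is strictly feasible. We obtain $t_N\ge0$ and a measure $\nu_N\ge0$ on $\Theta_N$ such that $D_N$ maximizes
$$\xi_D(\pi)+\int(\xi_D+\delta)\,d\nu_N-t_N\xi_D(0),$$
and the last two terms vanish at $D_N$. Evaluating at $(1-\delta/2)D_0$ gives $\|\nu_N\|+(1-q)t_N\le1+2/\delta$.

Maximizing pointwise gives $D_N=\mathbf 1\{L_\pi+L_{\nu_N}>t_N\}$. Since $D_N\not\equiv1$, we have $t_N>0$, so $\xi_{D_N}(0)=0$. Let $K$ be the convex acceptance region of $D_N$.

*Step 3: the support of $\nu_N$ has at most one point.* Suppose it contains $\theta\ne\theta'$, and put $v=\theta'-\theta$. The convex function $\Gamma$ is nonnegative on $\Theta_N$ and vanishes at both points, so it vanishes on the segment between them. Strict convexity of $G$ gives $v_1=0$. Hence $P_{\theta+sv}(K)$ is a positive constant for $s\in[0,1]$, and by analyticity for all real $s$.

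One of $\theta,\theta'$ is not orthogonal to $v$. The restriction of $\nu_N$ to a small neighborhood of that point has a barycenter $b$ with $b\cdot v\ne0$. Jensen's inequality gives $L_{\nu_N}(x)\ge ce^{b\cdot x}$, so $K\subset\{b\cdot x\le C\}$. Then $P_{\theta+sv}(K)\to0$ as $s\,b\cdot v\to\infty$, a contradiction.

*Step 4: removing the restriction.* Thus $\nu_N$ is a mass $\alpha_N\ge0$ at some $\theta_N$. Along a subsequence, $(\alpha_N,t_N)\to(\alpha,t)$, and either $\theta_N\to\theta^*$ or $|\theta_N|\to\infty$. In the latter case $L_{\theta_N}\to0$ pointwise, and we reset $\alpha=0$.

In both cases $D_N$ converges almost everywhere to a detector $D^*$ of the form (4.1). By dominated convergence, $D^*$ is $\delta$-safe and has FPR $1-q$, so $t>0$. If $\alpha>0$, then $\xi_{D^*}(\theta^*)=\lim\xi_{D_N}(\theta_N)=-\delta$. This is a global minimum, so the gradient vanishes there. Step 1 completes the proof. ∎

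## B Proof of Theorem 3

We first prove a converse that is also used for Theorem 6. Write $\|h\|^2=\mathbb E\,h(Y)^2$ for standard Gaussian $Y$, and let $\varphi(y)$ also denote the density of $Y$.

**Lemma 8.** *Consider a sequence of problems with $\epsilon\to0$ and $D_0=\mathbf 1\{S>0\}$. Under $P_0$, let $Y$ be standard Gaussian of fixed dimension, and let $(S,Y)$ have density $p$. Assume that*

- *$p(s,y)\le C\varphi(y)$ and $p(\epsilon s,y)\to\varphi(z)\varphi(y)$ pointwise;*
- *$\limsup\mathbb E_0e^{u|S|}<\infty$ for every $u$;*
- *there are $\nu\ge0$ and $t\ge0$ with $\epsilon\|\nu\|\to\varphi(z)/\kappa$ and*
$$L_\pi+L_\nu-t=A(S,Y)+\frac{e^{\lambda_0S}-1}{\lambda_0\epsilon},$$
*where $|A(s,y)|\le Ce^{C(|s|+|y|)}$ and $A(\epsilon s,y)\to h(y)$ pointwise.*

*Then, for $\delta=\kappa\|h\|^2\epsilon^2/2$, we have $U(\delta)\le(\varphi(z)\|h\|^2+o(1))\epsilon$.*

*Proof.* Let $F=L_\pi+L_\nu-t$. The fraction in $F$ has the sign of $S$ and size at least $c\min(|S|,1)/\epsilon$. So every detector satisfies
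$$(D-D_0)F\le F^+\mathbf 1_{S\le0}+F^-\mathbf 1_{S>0}\le\min\Big\{|A|,\ \frac{C\epsilon^2|A|^3}{\min(S^2,1)}\Big\}.$$
Integrate the middle expression. The region $|S|>1$ contributes $O(\epsilon^2)$. On the rest, substitute $S=\epsilon s$ and divide by $\epsilon$. The integrand is then dominated by $Ce^{C|y|}\varphi(y)\min(1,s^{-2})$, so the integral tends to
$$\varphi(z)\,\mathbb E\Big[\int_{-\infty}^0(h+s)^+ds+\int_0^\infty(h+s)^-ds\Big]=\tfrac12\varphi(z)\|h\|^2 .$$
The term $\delta\|\nu\|/\epsilon$ has the same limit. Now apply (3.2). ∎

**Proof of Theorem 3.** Put $S=W-z$, $d\tilde\pi=\frac{\varphi(z-\mu_1)}{\varphi(z)}d\pi$ and $b=\int\mu_\perp\,d\tilde\pi$. Define the convex function
$$h(y)=L_\pi(z,y)-\|\tilde\pi\|-b\cdot y=\int\big(L_{\mu_\perp}(y)-1-\mu_\perp\cdot y\big)\,d\tilde\pi .$$
Gaussian integration gives
$$\varphi(z)^2\|h\|^2=V,\qquad \mathbb E_\eta h=\int\big(e^{\mu_\perp\cdot\eta}-1-\mu_\perp\cdot\eta\big)\,d\tilde\pi.\tag{B.1}$$
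The second expression is not identically zero, so $V>0$.

*Upper bound.* Let $\nu$ be the mass $\varphi(z)/(\kappa\epsilon)$ at $(\lambda_0,-\lambda_0\epsilon b)$, and let $t=\|\tilde\pi\|+1/(\lambda_0\epsilon)$. Lemma 8 applies with
$$A(s,y)=L_\pi(z+s,y)-\|\tilde\pi\|+e^{\lambda_0s}\,\frac{L_{-\lambda_0\epsilon b}(y)-1}{\lambda_0\epsilon}.$$
Its conclusion is $U(\delta)\le(1+o(1))\sqrt{2V\delta/\kappa}$.

*Lower bound.* Fix $\zeta>0$, put $\beta=z\|h\|^2/2+\zeta$, and let
$$D=\mathbf 1\{S+\epsilon h(Y)>\beta\epsilon^2\}.\tag{B.2}$$
The function $h$ depends only on the projection of $y$ onto the span of the $\mu_\perp$ in the support of $\pi$. We may therefore assume that this span is $\mathbb R^{n-1}$.

Write $\theta=(\lambda,\eta)$ and $x=z-\lambda$. Taylor expansion of $\Phi$ gives, uniformly over all $\lambda$ and bounded $\eta$,
$$\xi_D(\theta)=\varphi(x)\Big[\epsilon\,\mathbb E_\eta h+\epsilon^2\Big(\frac x2\,\mathbb E_\eta h^2-\beta\Big)\Big]+O(\epsilon^3).\tag{B.3}$$
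In particular, $\xi_D(0)=-\zeta\varphi(z)\epsilon^2+O(\epsilon^3)<0$ and $\xi_D(\pi)=\epsilon\varphi(z)\|h\|^2+O(\epsilon^2)$.

For $|\eta|\le1$, (B.1) gives $\mathbb E_\eta h\ge2c|\eta|^2$. Also $|\mathbb E_\eta h^2-\|h\|^2|\le C|\eta|$. Since $c\epsilon|\eta|^2-C\epsilon^2|x||\eta|\ge-C'\epsilon^3x^2$, we obtain
$$\xi_D(\theta)\ge\varphi(x)\big[c\epsilon|\eta|^2-\epsilon^2(\lambda\|h\|^2/2+\zeta)\big]-O(\epsilon^3).$$
For small $\epsilon$ this is at least $-\delta$, where $\delta=(\kappa\|h\|^2/2+\zeta)\epsilon^2$. When $|\eta|=1$, completing the square again shows that it is at least $-O(\epsilon^3)$.

By Proposition 1, the set $\{\xi_D\le-\kappa\|h\|^2\epsilon^2/4\}$ is convex. It contains $(\lambda_0,0)$ by (B.3), and it misses $\{|\eta|=1\}$. So it lies in $\{|\eta|<1\}$, and $D$ is $\delta$-safe. Let $\epsilon\to0$ and then $\zeta\to0$. ∎

## C Proof of Proposition 4

Let $u=\sqrt{2\log(1/\delta)}\ge|\mu|$. Suppose $0\le g\le1$ and $\mathbb E_0g\le C\delta$. Splitting at $\mu\cdot x=u|\mu|$ gives
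$$\mathbb E_\mu g\le C\delta e^{u|\mu|}+e^{-(u-|\mu|)^2/2}\le(C+1)\delta e^{u|\mu|}.$$
It remains to find such a $g$ with $\xi_D(\mu)\le\mathbb E_\mu g$.

If $D$ is nondecreasing in $y$, let $D_-(w)=\lim_{y\to-\infty}D(w,y)$. Safety at $(0,\eta)$ with $\eta\to-\infty$ gives $\mathbb E_0D_-\ge1-q-\delta$. So $g=D-D_-$ has $\mathbb E_0g\le\delta$. Since $a\ge0$, the Neyman–Pearson lemma gives $\mathbb E_\mu D_-\le\mathbb E_\mu D_0$, as required.

For a union, let $p=P_0(Y\in\mathcal Y)$. The FPR constraint and safety at $(1,0)$ give
$$(1-p)\Phi(\tau)\ge q,\qquad(1-p)\Phi(\tau-1)\le\Phi(z-1)+\delta .$$
Thus $\tau\ge z$, and $\Phi(\tau-1)/\Phi(\tau)$ exceeds its value at $z$ by at most $\delta/q$. This ratio has positive derivative, because $\varphi/\Phi$ is strictly decreasing. So $\tau-z=O(\delta)$, and hence $p=O(\delta)$. Take $g=\mathbf 1\{y\in\mathcal Y\}\ge D-D_0$. ∎

## D Proof of Theorem 5

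**Reduction to two scores.** For a fixed unit vector $v$, define $(W,Y)$ as in Algorithm 1. Under $P_\theta$ these are independent, and their law depends only on
$$\eta=v\cdot\theta,\qquad\lambda=(|\theta|^2-\eta^2)/\sqrt{2d}\ge0 .$$
We have $Y\sim\mathcal N(\eta,1)$. The variable $W$ is standard normal at $\lambda=0$, is stochastically increasing in $\lambda$, and has a nondecreasing likelihood ratio with respect to $\mathcal N(0,1)$.

Suppose that $(\lambda_d,\eta_d)$ tends to a finite limit $(\lambda,\eta)$. The central limit theorem gives $W\Rightarrow\mathcal N(\lambda,1)$ and $\mathbb E_\theta D_0\to\Phi(\lambda-z)$. A monotone likelihood ratio lies between its averages over adjacent intervals, so it converges pointwise. Scheffé's lemma then gives
$$(W,Y)\to\mathcal N((\lambda,\eta),I_2)\quad\text{in total variation.}\tag{D.1}$$

The hypotheses imply $m\rho^2\to\infty$. Hence $\mu\cdot\bar X=\rho^2(1+o_P(1))$ and $|\bar X|^2=(\rho^2+d/m)(1+o_P(1))$. For $v=\bar X/|\bar X|$, the parameters $(\lambda,\eta)$ of $\mu$ therefore tend to $(a,r)$ in probability.

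**Lower bound.** The detector $\hat D$ has FPR exactly $1-q$, and $\delta_d=-\inf_\theta\xi_{\hat D}(\theta)$ does not depend on $v$. We claim that $\limsup\delta_d\le\delta$.

Along sequences with convergent $(\lambda_d,\eta_d)$, this follows from (D.1) and the safety of $D^*$. Otherwise we may assume $\lambda_d+|\eta_d|\to\infty$, so that $|(W,Y)|\to\infty$ in probability. The acceptance region of $D^*$ lies in
$$\{aw+ry\le C\}\cap\{\lambda^*w-b^*y\le C\}.$$
By (4.3), its intersection with $\{w\ge-N\}$ is bounded for each $N$. Since $P_\theta(W<-N)\le\Phi(-N)$, the recall of $\hat D$ tends to one. This proves the claim.

Consequently $s\to1$ in Algorithm 1. By (D.1) and bounded convergence, its expected upward bias tends to $U_{a,r}(\delta)$.

**Upper bound.** Draw $\mu$ uniformly from the sphere of radius $\rho$. The posterior is invariant under orthogonal maps fixing $v$. Averaging a learner's output over these maps preserves both its safety and its posterior expected bias. So we may take the output to be a function $D$ of $(W,Y)$.

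Let $\xi^\infty_D$ be the bias of this function in the score model. Its FPR is the same in both models, so $\xi^\infty_D(0)\le0$. Since $\lambda^*>0$, some $\theta\in\mathbb R^d$ has parameters $(\lambda,\eta)=\theta^*$. Then (D.1) gives $\xi_D^\infty(\theta^*)\ge-\delta-o(1)$, uniformly in $D$.

The detector $D^*$ maximizes $\xi^\infty_D(a,r)+\alpha\xi^\infty_D(\theta^*)-t\xi^\infty_D(0)$, with value $U_{a,r}(\delta)-\alpha\delta$. Therefore $\xi^\infty_D(a,r)\le U_{a,r}(\delta)+o(1)$. Finally, (D.1) shows that $\sup_D|\xi_D(\mu)-\xi_D^\infty(a,r)|\to0$ in probability. Taking expectations completes the proof. ∎

## E Proof of Theorem 6

Take $\mu=re_1$, $Y=X_1$ and $S=(|X|^2-R^2)/\sqrt{2d}$. Write $\theta=(\eta,\theta')$ and $\lambda=|\theta'|^2/\sqrt{2d}$. Define the Hermite polynomials by $L_\eta(y)=\sum_j\eta^jH_j(y)/j!$, and put
$$h=L_r-\sum_{j<2k}r^jH_j/j!,\qquad\text{so that}\qquad\|h\|^2=V_k .$$
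Below, $\epsilon$ is a constant multiple of $\sqrt\delta$. Thus $d^{-k/2}\ll\epsilon\ll d^{-(k-1)/2}$.

**Density estimates.** Under $P_\theta$, the pair $(S,Y)$ has density
$$p_\theta(s,y)=\varphi(y-\eta)f_\lambda(s-y^2/\sqrt{2d}),$$
where $f_\lambda$ is the density of $S'=S-Y^2/\sqrt{2d}$. The characteristic function of $S'$ has modulus at most $(1+2u^2/d)^{-(d-1)/4}\le C(1+u^2)^{-2}$ for large $d$.

By Fourier inversion, $f_\lambda$, $f'_\lambda$ and $f''_\lambda$ are uniformly bounded. If $\lambda_d\to\lambda<\infty$, then $f_{\lambda_d}$ and its derivative converge uniformly to $\varphi(\cdot+z-\lambda)$ and its derivative.

The chi-square Laplace transform gives $\mathbb E_\theta e^{-S'}\le Ce^{-\lambda/2}$. The derivative bounds and nonnegativity give $f_\lambda(s)^2\le CP_\theta(S'\le s)$ and $(f'_\lambda)^2\le Cf_\lambda$. Hence
$$f_\lambda(s)\le Ce^{-\lambda/4}\quad(s\le0),\qquad|f'_\lambda|\le C\sqrt{f_\lambda}.\tag{E.1}$$

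**Upper bound.** Choose $\tau$ with $\tau/(1+\tau)=\lambda_0\sqrt{2/d}$, and put $\ell(y)=(1+\tau)^{-1/2}e^{\tau y^2/(2+2\tau)}$. The prior $\mathcal N(0,\tau I_d)$ has likelihood ratio
$$\prod_i\ell(X_i)=\frac{e^{\lambda_0S}}{\mathbb E_0e^{\lambda_0S}},\qquad\text{and}\qquad \mathbb E_0e^{\lambda_0S}\to\frac{\varphi(z)}{\varphi(z-\lambda_0)}.$$
We perturb its first factor by a signed measure $\sigma$ on $[-1,1]$ satisfying
$$\mathcal N(0,\tau)+\lambda_0\epsilon\sigma\ge0,\qquad\int\eta^jd\sigma\to-r^j\ \ (0\le j<2k),\qquad\int\eta^{2k}d|\sigma|\to0.\tag{E.2}$$

To construct $\sigma$, choose $u\to0$ with $u\gg\sqrt\tau$ and $u\gg\epsilon\tau^{1-k}$. Place mass $(r/u)^{2k-1}$ at $-u$. Add the density $\tau^{-1/2}Q(\eta/\sqrt\tau)$ on $[-\sqrt\tau,\sqrt\tau]$, where $Q$ is the polynomial of degree at most $2k-2$ that makes the $j$th moment of $\sigma$ equal to $-r^j$ for all $j\le2k-2$. This requires
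$$\int_{-1}^1x^jQ(x)\,dx=-\tau^{-j/2}\big(r^j+(r/u)^{2k-1}(-u)^j\big)=O(u^{-1}\tau^{1-k}).$$
So $\sup_{[-1,1]}|Q|=O(u^{-1}\tau^{1-k})=o(1/\epsilon)$, which gives the positivity in (E.2). The density contributes $O(\sqrt\tau/u)$ to the absolute moments of orders $2k-1$ and $2k$. The atom has moments $-r^{2k-1}$ and $r^{2k-1}u$ of these orders. This proves (E.2).

Now take $t=1/(\lambda_0\epsilon)$ and
$$\nu=\frac{\mathbb E_0e^{\lambda_0S}}{\lambda_0\epsilon}\,\big(\mathcal N(0,\tau)+\lambda_0\epsilon\sigma\big)\otimes\mathcal N(0,\tau I_{d-1}).$$
Then $\epsilon\|\nu\|\to\varphi(z)/\kappa$, and the decomposition in Lemma 8 holds with
$$A(s,y)=L_r(y)+e^{\lambda_0s}L_\sigma(y)/\ell(y).$$
Taylor expansion in $\eta$ and (E.2) give $|L_\sigma(y)|\le Ce^{C|y|}$ and $L_\sigma\to-\sum_{j<2k}r^jH_j/j!$. Also $\ell\ge1/2$ and $\ell\to1$ pointwise. Lemma 8 gives the upper bound.

**Lower bound.** Let $\gamma_d$ be the law of one coordinate of a uniform point on the sphere of radius $R$. These laws converge to $\mathcal N(0,1)$ and are uniformly sub-Gaussian. Let $h_d$ be $L_r$ minus its $L^2(\gamma_d)$ projection onto the polynomials of degree less than $2k$. The coefficients of this projection converge, so $h_d\to h$ and $|h_d(y)|\le Ce^{C|y|}$.

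Use the detector (B.2) with $h_d$ in place of $h$, and with $\beta=zV_k/2+\zeta$. For a function $g$, put
$$I_\theta[g]=\int g(y)p_\theta(0,y)\,dy,\qquad J_\theta[g]=\beta I_\theta[1]+\frac12\int g(y)^2\,\partial_sp_\theta(0,y)\,dy .$$
By Taylor expansion in $s$, the detector (B.2) built from $g$ has bias
$$\epsilon I_\theta[g]-\epsilon^2J_\theta[g]+O(\epsilon^3).\tag{E.3}$$
This is uniform in $\theta$ for bounded $g$. For $g=h_d$ it is uniform over $\theta$ with bounded $\eta$.

We next rewrite $I_\theta$. The mean of $e^{\sqrt x\,\omega_1}$ over unit vectors $\omega\in\mathbb R^{d-1}$ is
$$M(x)=\sum_{i\ge0}\frac{(x/4)^i}{i!\,((d-1)/2)_i},$$
where $(\cdot)_i$ is the rising factorial. Termwise differentiation gives $0\le M^{(j)}\le(2d-2)^{-j}M$. Averaging $L_\theta$ over the last $d-1$ coordinates yields
$$I_\theta[g]=Z_\theta\int g(y)e^{\eta y}B(y^2)\,d\gamma_d(y),\qquad B(x)=\frac{M(|\theta'|^2(R^2-x))}{M(|\theta'|^2R^2)}.$$
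Comparing densities at $y=0$ shows that $Z_\theta\asymp\varphi(\eta)f_\lambda(0)$. With $v=|\theta'|^2/(2d-2)\asymp\lambda/\sqrt d$, we have
$$e^{-vx}\le B(x)\le1,\qquad|B^{(j)}(x)|\le v^j\qquad(0\le x\le R^2).\tag{E.4}$$

*Large $|\eta|$.* Replacing $h_d$ by $g=\min(h_d,1)$ can only lower recall. The polynomial subtracted from $L_r$ has odd degree, and its leading coefficient has a positive limit. So for large $d$ we have $g\ge-C$, and $g=1$ outside a fixed interval $[-y_0,y_0]$.

Suppose $v\le1$. The measure $e^{\eta y}B(y^2)d\gamma_d$ gives this interval mass at most $e^{|\eta|y_0}$, and by (E.4) its total mass is at least $ce^{|\eta|(y_0+1)}$. Hence there is a constant $\eta_0\ge r$ such that $I_\theta[g]\ge I_\theta[1]/2$ whenever $|\eta|>\eta_0$.

If instead $v>1$, then (E.1) gives $I_\theta[1]\le Ce^{-c\sqrt d}=O(\epsilon^2)$.

In both cases, (E.1) and Jensen's inequality give $|J_\theta[g]|\le C\sqrt{I_\theta[1]}$. So for $|\eta|>\eta_0$,
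$$\xi_D(\theta)\ge\tfrac12\epsilon I_\theta[1]-C\epsilon^2\sqrt{I_\theta[1]}-C\epsilon^3\ge-C'\epsilon^3 .$$

*Bounded $|\eta|$.* The entire functions $\Psi_d(\eta)=\int h_d\,e^{\eta y}d\gamma_d$ vanish to order at least $2k$ at zero. They converge locally uniformly on $\mathbb C$ to $e^{\eta^2/2}\sum_{j\ge2k}(r\eta)^j/j!$. By Lagrange's remainder formula, this limit divided by $\eta^{2k}$ is positive on $\mathbb R$. Thus, for $|\eta|\le\eta_0$ and large $d$,
$$\Psi_d(\eta)\ge2c\eta^{2k},\qquad|\Psi_d^{(2j)}(\eta)|\le C|\eta|^{2k-2j}\quad(j<k).$$
Expanding $B$, and then using (E.4) and Young's inequality, gives
$$\int h_d\,e^{\eta y}B(y^2)\,d\gamma_d=\sum_{j<k}\frac{B^{(j)}(0)}{j!}\Psi_d^{(2j)}(\eta)+O(v^k)\ge c\eta^{2k}-Cv^k .$$
By (E.1), $Z_\theta v^k\le Cd^{-k/2}=o(\epsilon)$. Therefore $I_\theta[h_d]\ge cZ_\theta\eta^{2k}-o(\epsilon)$ uniformly.

Take any sequence $\theta_d$ with $|\eta_d|\le\eta_0$. Pass to a subsequence with $\eta_d\to\eta$ and $\lambda_d\to\lambda\in[0,\infty]$, and apply (E.3).

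- If $\lambda=\infty$, then $J_{\theta_d}[h_d]\to0$ by (E.1). So $\liminf\xi_D(\theta_d)/\epsilon^2\ge0$.
- If $\lambda<\infty$ and $\eta\ne0$, then $Z_{\theta_d}$ is bounded below. So $\xi_D(\theta_d)/\epsilon^2\to\infty$.
- If $\lambda<\infty$ and $\eta=0$, then $J_{\theta_d}[h_d]\to\varphi(z-\lambda)(\lambda V_k/2+\zeta)$. So $\liminf\xi_D(\theta_d)/\epsilon^2\ge-(\kappa V_k+\zeta)/2$.

Thus $\xi_D\ge-(\kappa V_k/2+\zeta)\epsilon^2$ everywhere for large $d$. At the origin, $I_0[h_d]=0$ and $J_0[h_d]\to\zeta\varphi(z)>0$, so the FPR constraint holds. Finally, $\xi_D(\mu)/\epsilon\to\varphi(z)\mathbb E_rh=\varphi(z)V_k$. Choose $\epsilon$ by $\delta=(\kappa V_k/2+\zeta)\epsilon^2$, and let $d\to\infty$ and then $\zeta\to0$. ∎

## F Proof of Theorem 7

For the lower bound, mix $D_0$ with the Neyman–Pearson detector for $\mu$, giving the latter weight $\delta$. That detector has strictly larger recall on $\mu$ than $D_0$.

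For the upper bound, let $D$ be $\delta$-safe and put $g=D-D_0$. Then $g\ge0$ inside the sphere of radius $R$, $g\le0$ outside it, and $\mathbb E_0g\le0$. Let $\mathcal M(s)$ be the mean of $e^{s\omega_1}$ over unit vectors $\omega\in\mathbb R^d$. It has positive derivative for $s>0$, and $\mathcal M(s)=e^{s-o(s)}$ as $s\to\infty$.

The mean of $\xi_D$ over the sphere $|\theta|=\rho$ is $\bar\xi(\rho)=e^{-\rho^2/2}\mathbb E_0[g\,\mathcal M(\rho|X|)]$. Hence
$$-\delta\le\bar\xi(\rho)\le-e^{-\rho^2/2}\,\mathbb E_0\big[|g|\,|\mathcal M(\rho|X|)-\mathcal M(\rho R)|\big]\le0.\tag{F.1}$$
Since $\xi_D\ge-\delta$, the mean of $|\xi_D|$ over each such sphere is at most $2\delta$.

Define $T(\theta)=\mathbb E_0[g(X)e^{R\theta\cdot X/|X|}]$. For $|\theta|\le r+1$ and $\rho=r+2$, the properties of $\mathcal M$ give
$$\big|e^{\theta\cdot x}-e^{R\theta\cdot x/|x|}\big|\le(r+1)\,\big||x|-R\big|\,e^{(r+1)\max(|x|,R)}\le C\,|\mathcal M(\rho|x|)-\mathcal M(\rho R)| .$$
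By (F.1), $|e^{|\theta|^2/2}\xi_D(\theta)-T(\theta)|\le C\delta$ on the ball $|\theta|\le r+1$. Thus the integral of $|T|$ over this ball is at most $C\delta$.

For every unit vector $\omega$, the mean of $\theta\mapsto e^{R\theta\cdot\omega}$ over the unit ball about $\mu$ is the same positive multiple of its value at $\mu$. The function $T$ inherits this property. Hence $|T(\mu)|\le C\delta$, and so $\xi_D(\mu)\le C\delta$. ∎
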